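\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{$\kappa n^2/\bigl(4(\ln n+1.807)\bigr)$ Moves Suffice\\ for Large Rubik's Cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How far from solved can a large Rubik's Cube be? Count any turn of a single layer as one move. We prove that, for all sufficiently large $n$, the worst position of the $n\times n\times n$ cube requires between $\kappa n^2/(4(\ln n+2.002))$ and $\kappa n^2/(4(\ln n+1.807))$ moves. Here $\kappa=\ln(24!/4!^6)$ for the six-colored cube, and $\kappa=\ln(24!/2)$ if all stickers are distinguished. Beyond the leading term of the diameter, this determines the order and sign of the second term and locates its coefficient to within eleven percent. The proof is probabilistic and uses no computer search.
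\end{abstract}

\section{Introduction}

The diameter of Rubik's Cube is the number of moves that its worst position requires. In the face turn metric, Rokicki \cite{r25} lowered the upper bound to 25. Rokicki, Kociemba, Davidson and Dethridge \cite{r20} later showed that the answer is exactly 20, so no further improvement is possible on that cube. What remains is the dependence on the side length.

A \emph{move} of the $n\times n\times n$ cube turns one layer by 90, 180 or 270 degrees, the central layers of an odd cube staying fixed. For $n=3$ this is the face turn metric. The puzzle has two versions, which coincide when $n=3$. The \emph{colored} cube has the usual six colors. The \emph{labeled} cube has all its stickers distinguished, so its positions form the cube group. Put
\[
\kappa=\ln\frac{24!}{4!^6}=35.71\ldots\ \text{(colored)},\qquad
\kappa=\ln\frac{24!}{2}=54.09\ldots\ \text{(labeled)},
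\]
and let $D_n$ be the greatest distance of a position from solved.

Demaine, Demaine, Eisenstat, Lubiw and Winslow \cite{ddelw} proved that $D_n=\Theta(n^2/\ln n)$. Mrzyglocki, Rokicki, Perroni-Scharf and Demaine \cite{mrpd} solve the colored cube within a factor $1.15+o(1)$ of the counting bound $\kappa n^2/(4\ln n)$, and report further reduced constants in an accompanying formalization. Hough \cite{hough} showed that random quarter turns mix the labeled cube in $\kappa n^2/(4\ln n)+O(n^2\ln\ln n/\ln^2n)$ steps. That result concerns most positions rather than all, and its error term is larger than the term we study.

\begin{theorem}
For both versions of the cube and all sufficiently large $n$,
\[
\frac{\kappa n^2}{4(\ln n+2.002)}\le D_n\le\frac{\kappa n^2}{4(\ln n+1.807)}.
\]
\end{theorem}

So every position of a large cube can be solved in fewer than $\kappa n^2/(4\ln n)$ moves, and the worst-case saving is $\Theta(n^2/\ln^2n)$. The lower bound is a known counting argument. The upper bound has three ingredients:
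\begin{enumerate}
\item A first phase in which each move conveys at least $\ln n+1.807$ nats on average, including what is conveyed by the order of neighboring moves.
\item A second phase that supplies any missing entropy at the rate of $\ln n-O(\ln\ln n)$ nats per move.
\item Cheap random masks that make each part of a fixed position look uniformly random. They let entropy estimates bound the distance of every position.
\end{enumerate}

\section{Layers, Strips, and Pairs}

Write $\Lambda=\ln n$, $m=\lfloor n/2\rfloor-1$ and $\theta=\ln(3/2)$. Permutations act on the right, $H$ is Shannon entropy in nats, and $c,C$ are positive absolute constants that may change from line to line.

Faces have depth 0, and the other movable layers have depths $1,\dots,m$. Each depth has six layers and eighteen \emph{types} of move. A \emph{cluster} is an orbit of sticker locations under the 24 rotations of the cube. Moves preserve clusters, and at most two nonzero depths act on any one cluster.

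For $1\le j<i\le m$, there are 48 stickers lying both in a layer of depth $i$ and in a layer of depth $j$. They form two clusters, which we call the \emph{pair} $\{j,i\}$. The layers of depth $i$ meet the faces in 24 \emph{strips}, four on each face. Each strip contains one sticker from each of the two clusters, so we index both clusters by these strips.

Let $\rho\in S_{24}$ rotate the four strips of every face by a quarter turn. A sticker in strip $p$ of depth $i$ lies in strip $p\rho$ of depth $j$ in one cluster, and in strip $p\rho^{-1}$ in the other. Identify a type with its permutation of the strips of its own depth. Then type $a$ at depth $i$ and type $h$ at depth $j$ act on the pair as
\[
\bar a=(a,a),\qquad \tilde h=(\rho h\rho^{-1},\rho^{-1}h\rho).
\]
We use this notation for all $a,h\in S_{24}$. A face turn permutes the strips by some $\phi$ commuting with $\rho$, and acts as $\bar\phi=\tilde\phi$. The six layers of one depth use disjoint strips, so the eighteen types generate an abelian group $\Gamma\le S_{24}$.

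Let $K=A_{24}\times A_{24}$, and let $\Omega$ be the $K$-orbit of the solved state of a pair. Then $|\Omega|=e^{2\kappa}$. Let $N$ be the group of sticker permutations that act by $K$ on every pair and fix everything else. Let $G_0$ be generated by the face turns, and $G_i$ by the $G_0$-conjugates of the moves of depth $i$. The group $G_i$ fixes every cluster on which depth $i$ does not act.

\begin{lemma}\label{pair}
\begin{enumerate}
\item[(a)] If the types $a,h$ have different axes, the commutator of $\bar a$ and $\tilde h$ is a 3-cycle in each cluster. If $1\ne v\in\Gamma$, some type $h$ has $\bar v\tilde h\ne\tilde h\bar v$.
\item[(b)] For each $z\in A_{24}$, some element of $G_j$ acts as $\tilde z$ on all pairs $\{j,i\}$ with $i>j$.
\item[(c)] Fix a half-turn type $a$ and put $\cC=\{\tilde z\bar a\tilde z^{-1}:z\in A_{24}\}$. The products of evenly many elements of $\cC$ form $K$.
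\end{enumerate}
\end{lemma}

\begin{proof}
(a) Perpendicular layers of depths $i$ and $j$ share two stickers of the pair. These are mirror images, so there is one in each cluster. Two permutations whose supports share exactly one point have a 3-cycle as commutator. If $\bar v$ moves a sticker, it moves it out of its layer of depth $j$, so it does not commute with a quarter turn of that layer.

(b) Conjugating by face turns gives every 4-cycle that goes around a ring of four faces, using any one strip on each. Two such cycles $(q\,p\,r\,s)$ and $(q\,p'\,r\,s)$ differ by a 3-cycle on $\{q,p,p'\}$. These triples connect all 24 strips, so the 3-cycles generate $A_{24}$.

(c) The even products form a subgroup of $K$. Each of its projections is a nontrivial normal subgroup of $A_{24}$, hence all of it. If $S$ is the support of $a$, then $S\rho$ and $S\rho^{-1}$ are disjoint. Take a 3-cycle $z$ that meets $S\rho$ once and misses $S\rho^{-1}$. Then $\bar a\tilde z\bar a\tilde z^{-1}$ is nontrivial in the first cluster only. By simplicity the subgroup contains $A_{24}\times1$, and so equals $K$.
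\end{proof}

\begin{lemma}\label{reduce}
Every element of $G_0$ or $G_i$ is a product of $O(1)$ moves. Every position is within $O(n)$ moves of the $N$-orbit of the solved position.
\end{lemma}

\begin{proof}
The 36 moves of depths 0 and $i$ can act on a set of at most 24 points in only boundedly many ways. They therefore generate a group of bounded order.

Any product $g$ of moves is an element $g_0\in G_0$ followed by elements of the groups $G_i$. Sort these by depth to get $g'=g_0g_1\cdots g_m$, a product of $O(n)$ moves. Then $g$ and $g'$ agree outside the pairs and have equal signs on every cluster. Hence $g(g')^{-1}\in N$.
\end{proof}

\section{Moving Many Pairs at Once}

A \emph{letter} on a set $J$ of depths is an element of $\cC^J$. Applying it to a depth $i>\max J$ means applying its $j$th coordinate to $\{j,i\}$ for each $j\in J$.

\begin{lemma}\label{batch}
Let all depths in $I$ exceed all depths in $J$. Fix a list of $Q$ letters on $J$, and give each $i\in I$ a sublist of even length $\lambda_i$. In $\sum_i\lambda_i+O(Q|J|)$ moves we can apply to each $i$ its own sublist and change nothing else. In particular, any one element of $K^J$ can be applied to all $i\in I$ in $O(|I|+|J|)$ moves.
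\end{lemma}

\begin{proof}
For a letter $(\tilde z_j\bar a\tilde z_j^{-1})_j$, let $g$ be a product over $j\in J$ of elements of $G_j$ acting as $\tilde z_j$. Perform $g$, then the half turn $a$ at every depth $i$ that uses this letter, then $g^{-1}$. Do this for each letter in turn.

The effect on the pairs between $J$ and $I$ is as required. A cluster not acted on by $I$ sees only products $gg^{-1}$. A cluster not acted on by $J$ sees parallel half turns, each an even number of times. The last claim holds because, by Lemma~\ref{pair}(c), every element of $K$ is a product of the same even number of elements of $\cC$; short products can be padded with squares.
\end{proof}

In particular, a single pair can be changed by any element of $K$ in $O(1)$ moves. So $N$ lies in the cube group, and there are at least $|\Omega|^{m(m-1)/2}=\exp(\kappa n^2/4-O(n))$ positions.

\section{Counting Sequences}

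The lower bound follows Hoey's count in the free product of three abelian groups \cite{hoey}. A shortest sequence splits into runs of parallel moves, with consecutive runs on different axes. A run turns each layer at most once, and the order within it is irrelevant. Runs on one axis are counted by length by at most $A(x)=(1+3x)^n-1$, and sequences by at most $1+3A(x)/(1-2A(x))$.

Since $\ln(3/\theta)=2.0013\ldots$, at $x=e^{-2.0015}/n$ the value $A(x)$ stays below a constant less than $1/2$. Thus at most $Cx^{-d}$ positions lie within distance $d$ of solved. Comparing with the number of positions proves the lower bound.

The count allows central turns, and so both bounds also hold in the slice turn metric of \cite{mrpd}. Indeed, a central turn is a rotation of the whole cube times noncentral turns, and a rotation costs $O(n)$ moves.

\section{Our Two-Phase Solver}\label{solver}

By Lemma~\ref{reduce} it suffices to solve a fixed position $x$ in the $N$-orbit of solved. We build a random solution and bound its expected length. Set
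\[
w=\lceil\Lambda^5\rceil,\quad r=\lceil\Lambda^7\rceil,\quad R=2r^2,\quad
\eta=\Lambda^{-1/20},\quad b_-=\Lambda^{1/4},\quad b_+=\Lambda^{1/3}.
\]
Split the depths into \emph{bands} of $w$ consecutive depths, the last possibly shorter. Let $k_i$ be the number of depths in bands before that of $i$. \emph{Row} $i$ consists of the pairs $\{j,i\}$ with $j\le k_i$, so its state lies in $\Omega^{k_i}$. The $O(mw)$ pairs inside bands are solved one by one at the very end. We call a number of moves \emph{negligible} if it is $o(m^2/\Lambda^2)$.

\subsection{Phase two}

We use the uniform probability measure for norms on $\Omega^J$. Let $P$ average a function on $\Omega$ over a random element of $\cC$. It is symmetric, and by Lemma~\ref{pair}(c) it has norm $\sigma<1$ on functions of mean zero.

The matrix Hoeffding inequality \cite[Theorem 1.3]{tropp} implies the following. An average of $q$ independent, centered, symmetric $d\times d$ matrices of norm at most 2 has norm at least $t$ with probability at most $2d\,e^{-qt^2/32}$. Hence for each $J$ with $|J|\le w^2$ we can fix a \emph{dictionary} of $\lfloor m/w^2\rfloor$ letters whose averaging operator $T$ satisfies
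\[
\|T-P^{\otimes J}\|\le t:=Cw^2/\sqrt m .
\]
The Efron--Stein decomposition splits a function on $\Omega^J$ into orthogonal components indexed by $S\subseteq J$. The $S$-component depends only on the coordinates in $S$ and has mean zero in each of them. Letters preserve this decomposition, and $T$ has norm at most $\sigma^{|S|}+t$ on the $S$-component. Put
\[
\Lambda'=-2\ln(2t)=\Lambda-O(\ln\Lambda).
\]

\begin{lemma}\label{two}
Let $Y$ be any random state of row $i$. There is a random correction, coupled with $Y$, that takes $Y$ to an exactly uniform state. Such corrections can be performed on all rows together, at a negligible shared cost plus an expected cost for row $i$ of at most
\[
\frac{2\kappa k_i-H(Y)}{\Lambda'}+O\!\left(\frac{k_i\Lambda^2}{w}\right).
\]
\end{lemma}

\begin{proof}
First let $Y\in\Omega^J$ for one band $J$, with density $f$. Let $\lambda(y)$ be the least even integer that is at least $\Lambda^2+\ln^+\!f(y)/\Lambda'$. Then $\lambda\le w$. Apply $\lambda(Y)$ independent random letters from the dictionary of $J$. Since $\E\ln^+\!f(Y)\le2\kappa w-H(Y)+1$, the expected number of letters is at most $(2\kappa w-H(Y))/\Lambda'+O(\Lambda^2)$.

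Let $f_\lambda$ be the restriction of $f$ to the set where $\lambda(y)=\lambda$. Then $\|f_\lambda\|_1\le1$ and $\|f_\lambda\|_2^2\le e^{\Lambda'(\lambda-\Lambda^2)}$. Choose $d=O(\Lambda)$ with $\sigma^d\le t$.

The components of $T^\lambda f_\lambda$ with $|S|>d$ have total squared norm at most $(2t)^{2\lambda}\|f_\lambda\|_2^2\le e^{-\Lambda'\Lambda^2}$. The $S$-component of $f_\lambda$ has squared norm at most $|\Omega|^{|S|}$, so those with $1\le|S|\le d$ have total squared norm $e^{O(\Lambda\ln\Lambda)}$. The operator $T^\lambda$ multiplies this by at most $(\sigma+t)^{2\Lambda^2}$.

Summing over $\lambda$, the result is within $e^{-c\Lambda^2}$ of uniform in total variation. Couple it optimally with a uniform state, and if they differ, repair it in $O(w)$ moves.

For a whole row, treat the bands in order, using for each the conditional law given the earlier coordinates of $Y$. Each output is uniform given all earlier inputs and outputs, and the conditional entropies add up to $H(Y)$. To perform the corrections on band $J$, use Lemma~\ref{batch} with a list of $w$ copies of its dictionary. The shared cost is $O(m)$ per band.
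\end{proof}

\subsection{Masks}

Consider a band whose rows have $k$ pairs. A \emph{mask} multiplies each of its rows $i$ by $Ze_i$. Here $Z\in K^k$ is uniform and common to the band, and the $e_i\in K^k$ are independent.

To draw $e_i$, cut $1,\dots,k$ into consecutive groups of $w^2$ depths. On each full group take a product of $Cw$ random dictionary letters, with $C$ even. On the remaining depths take a uniform element. For large enough $C$, averaging over $e_i$ has norm at most $\varepsilon=|\Omega|^{-2w}$ on functions of mean zero.

By Lemma~\ref{batch}, $Z$ costs $O(m)$ moves per band. The $e_i$ cost $O(m/w+w^2)$ per row, plus $O(mw)$ per group. So masking all bands costs $O(m^2/w)$, which is negligible.

Take two independent masks. Let $V_i$ be row $i$ of $x$ after the first, and $U_i$ row $i$ of the solved position after the second.

\begin{lemma}\label{mask}
Each $(V_i,U_i)$ is uniform on $\Omega^k\times\Omega^k$. For any functions $f_i$ with values in $[0,1]$, with $i$ ranging over one band,
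\[
\Bigl|\E\prod_if_i(V_i,U_i)-\prod_i\E f_i(V_i,U_i)\Bigr|\le w\varepsilon .
\]
\end{lemma}

\begin{proof}
Uniformity comes from the common factors $Z,Z'$ of the two masks. Given these, the rows are independent. The conditional mean of $f_i$ is its average over $e_i,e_i'$, evaluated at a uniform point. It is therefore within $\varepsilon$ of $\E f_i$ in $L^2$. Replace the factors by their means one at a time.
\end{proof}

\subsection{Phase one}

Phase one is a sequence of \emph{blocks}, alternately short and long. Block $s$ has weight $b_s=b_-$ or $b_s=b_+$ accordingly. Group the blocks into \emph{segments} of $R$ blocks, and the segments into $\lceil\Lambda^2\rceil$ equal \emph{epochs}. Choose their number so that
\[
L:=\sum_sb_s=(1-3\eta)\kappa m^2/\Lambda+\Lambda^{O(1)}.
\]

The \emph{schedule} $B_i$ of depth $i$ places a move in block $s$ with probability $p_{i,s}=2b_si/m^2$, independently for each $s$ and with a uniformly random type. Its expected size is $\ell_i=2iL/m^2$. Thus each row gets moves in proportion to its length.

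Each epoch begins with a \emph{shuffle}. For every depth $j$ we draw a fresh uniform element of $K$, and apply it to $\{j,i\}$ for all $i$ in later bands. By Lemma~\ref{batch} all shuffles together cost $O(\Lambda^2m^2/w)$, which is negligible.

After the last epoch, each depth $i$ undoes the product in $G_i$ of its scheduled moves, using $O(1)$ moves. On the pairs, the effect of these closing moves depends only on the net product of $B_i$ in $\Gamma$. With them, phase one is an element of $N$.

It remains to order the moves within a block. Only the \emph{arrangement} matters, meaning the record of which comes first for every two moves on different axes. For a block of weight $b$ we define an auxiliary random order on the labels $x_1,x_2,\dots$, $y_1,y_2,\dots$, $z_1,z_2,\dots$ as follows.

Draw a \emph{pattern} of $\lfloor b/(3\theta)\rfloor$ runs of places. The first run has a uniform axis, and each later run has a uniform axis different from the preceding one. Run lengths are independent, equal to $k\ge1$ with probability $2\theta^k/k!$; their mean is $3\theta$. If the pattern has $M_x$ places on axis $x$, assign $x_1,\dots,x_{M_x}$ to them uniformly at random, and likewise for $y$ and $z$. The unused labels follow the pattern in a fixed order.

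Moves arrive in a block in order of depth, and the $k$th arrival on axis $x$ is given the label $x_k$. An arrival draws its relations to the moves of earlier bands from their conditional law in the auxiliary order, given the arrangement so far. There are two exceptions. If the block already holds $\nu=\lfloor b-b^{3/4}\rfloor$ moves, or is \emph{spoiled}, the arrival goes last. A block becomes spoiled when one band puts two or more moves in it. Those moves are then placed last, whatever they drew, and any pairs that this disturbs are repaired at the end.

We write $O_i$ for the relations drawn by depth $i$, independently in its different blocks.

\subsection{Combining the phases}

Let $\cP_i$ denote everything drawn for the bands before that of $i$, including their shuffle elements. Given $\cP_i$, the following is the \emph{trial} for row $i$.

Draw a uniform state $V$ of the row, and independently draw $B_i$ and $O_i$. Let $Y_i$ be the state to which phase one takes $V$, if the relations $O_i$ are respected. It is determined by $\cP_i,V,B_i,O_i$. Draw the correction of Lemma~\ref{two} for the law of $Y_i$ given $(\cP_i,V)$, and call the result $U$. Then $(V,U)$ is uniform given $\cP_i$.

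\begin{algorithm}
\caption{Solving the position $x$.}
\begin{algorithmic}[1]
\FOR{each band, in increasing order}
\STATE Draw two fresh masks, giving $(V_i,U_i)$ for each row of the band.
\STATE Independently for each row, draw $B_i$, $O_i$ and the correction from the trial conditioned on $(V,U)=(V_i,U_i)$.
\STATE Enter the moves in the blocks, and draw the band's shuffle elements.
\ENDFOR
\STATE Perform the first masks, phase one, the corrections, and the inverses of the second masks.
\STATE Solve the remaining pairs one by one.
\end{algorithmic}
\end{algorithm}

Algorithm~1 takes each row from its state in $x$ to $V_i$, then to $U_i$, then to solved, except on disturbed pairs. It has two properties that we use throughout.

First, given $\cP_i$, the data of row $i$ have exactly the law of the trial, whatever $x$ is. This is because $(V_i,U_i)$ is uniform. Second, given the earlier bands, the product estimate of Lemma~\ref{mask} holds for $[0,1]$-valued functions of the data of the rows in one band.

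In particular, given the earlier bands, a band puts two or more moves in a given block with probability $O(w^2b_+^2/m^2)$. A block holds $O(b_+)$ moves on average, so the expected number of disturbed pairs is $m\Lambda^{O(1)}$, which is negligible. Lemma~\ref{two} now bounds the expected length of the solution by
\begin{equation}\label{length}
L+\frac{\kappa m^2-\sum_iH(Y_i\mid V_i,\cP_i)}{\Lambda'}+o(m^2/\Lambda^2).
\end{equation}
The next two sections show that $Y_i$ retains nearly all the entropy of $(B_i,O_i)$.

\section{Recovering the Schedule}

\begin{lemma}\label{schedule}
$\sum_iH(B_i\mid Y_i,V_i,\cP_i)=o(L)$.
\end{lemma}

\begin{proof}
Since $H(B_i)=O(i)$, the rows $i<m/\Lambda$ contribute $O(m^2/\Lambda^2)=o(L)$. Fix $i\ge m/\Lambda$ and drop the subscript, so that $\ell\ge m/\Lambda^2$. We show that its term is $O(\ell\ln\Lambda)$, and is $o(\ell)$ uniformly for $i\ge\eta m$. This suffices, because $\sum_{i<\eta m}\ell_i=O(\eta^2L)$.

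\medskip\noindent\emph{Typical schedules.}
Let $\mu$ be the law of $B$. A segment is \emph{clean} if it contains exactly one move of $B$, with at least $r$ blocks of the segment on each side of it. Call $B$ \emph{typical} if
\begin{itemize}
\item its size $|B|$ is within $\ell/\Lambda$ of $\ell$;
\item each epoch contains at most $2\ell/\Lambda^2$ of its moves;
\item at most $\ell/\Lambda^2$ of its moves lie outside clean segments.
\end{itemize}
The expected number of moves outside clean segments is $O(\ell/r)$. By the Markov and Chernoff inequalities, $B$ is typical with probability $1-O(\Lambda^{-5})$. Since $\ln(1/p_{i,s})=\Lambda+O(\ln\Lambda)$, a typical $B$ satisfies
\begin{equation}\label{prior}
\mu(B)\ge e^{-2\kappa(1-2\eta)i}.
\end{equation}

\medskip\noindent\emph{A list of candidates.}
Reveal $|B|$ and the net product of $B$ in $\Gamma$ at the end of every epoch. This costs $O(\Lambda^2)$ nats. A \emph{candidate} is a schedule $B'$ with the same values.

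Let $J=\{j:\eta i\le j\le k_i\}$. If $B_j$ shares no block with $B'$, let $g_j(B')$ be the permutation that phase one would apply to $\{j,i\}$ if depth $i$ followed $B'$. It does not depend on any arrangement. Write $V(j),Y(j)$ for the coordinates of $V,Y$.

Let $\cL$ be the set of candidates $B'$ with $V(j)g_j(B')=Y(j)$ for all $j\in J$ such that $B_j$ shares no block with $B'$. The set $\cL$ is determined by the observed data and contains $B$. Guessing from $\mu$ restricted to $\cL$ gives
\[
H(B\mid Y,V,\cP)\le O(\Lambda^2)+\E\ln\frac{\mu(\cL)}{\mu(B)} .
\]
As $\E\ln^2\mu(B)=O(i^2)$, atypical $B$ contribute $O(i\Lambda^{-5/2})=o(\ell)$ by Cauchy--Schwarz.

Now fix a typical $B$ and a candidate $B'$. Say that $j\in J$ \emph{separates} them if $B_j$ avoids the blocks of both and $V(j)g_j(B)\ne V(j)g_j(B')$. In that case $B'\notin\cL$. The schedule $B_j$ fails to avoid those blocks with probability $O(b_+/\Lambda)$. In the next two steps we condition on its avoiding them, which leaves its other blocks independent. The closing moves act identically in $g_j(B)$ and $g_j(B')$, so we ignore them. Every $p_{j,s}$ with $j\in J$ is at least
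\[
p:=2b_-\eta i/m^2\ge1/(m\Lambda).
\]

\medskip\noindent\emph{Separating any candidate.}
Call a block a \emph{disagreement} if neither $B$ nor $B'$ moves in it, and their net products $u,u'\in\Gamma$ up to that block differ. Let $d=d(B')$ count the disagreements. We claim that
\begin{equation}\label{near}
\Pr(j\text{ separates})\ge c\min(1,pd).
\end{equation}

Choose an initial stretch $F$ of the disagreements such that $\alpha=\sum_{s\in F}p_{j,s}$ lies between $\min(1/4,pd)$ and $1/2$. Fix the shuffles and the moves of $j$ outside $F$. For $s\in F$, all shuffles and all fixed moves of $j$ before $s$ occur when the two net products agree.

So if $j$ makes no move in $F$, the two permutations have the form $XS$ and $X\bar vS'$, split at $s$, where $v=u^{-1}u'\ne1$. If its only move in $F$ is $h$ at $s$, they are $X\tilde hS$ and $X\bar v\tilde hS'$. Equality in both cases forces $\bar v$ and $\tilde h$ to commute. By Lemma~\ref{pair}(a), each $s$ has a type $h$ for which they do not.

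Making no move in $F$ has probability at least $1/2$. Making exactly one, of the chosen type for its block, has probability at least $\alpha/36$. The permutations differ on at least one of these two events. Finally, a nonidentity permutation fixes the uniform state $V(j)$ with probability at most $3/23$. This proves \eqref{near}.

\medskip\noindent\emph{Separating a far candidate.}
Say that $B'$ \emph{misses} a clean segment if it has no move there. Call $B'$ \emph{far} if it misses at least $4\ell/\Lambda$ of them. For far $B'$ we claim that
\begin{equation}\label{far}
\Pr(j\text{ does not separate})\le|\Omega|^{-1}\bigl(1+O(b_+/\Lambda)\bigr).
\end{equation}

By typicality, at least $\Lambda$ epochs each contain at least $\ell/\Lambda^3$ missed segments. Fix $k=\lceil\Lambda\rceil$ such epochs. A missed segment has a \emph{switch} if $j$ makes exactly one move within $r$ blocks of the move of $B$, and makes it on a different axis. This has probability at least $cpr$, independently for different segments. Since $pr\ell/\Lambda^3\ge\Lambda$, all $k$ epochs have a switch except with probability $e^{-c\Lambda}$.

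Take the first switch in each of these epochs. Condition on $B_j$ except for the side of the move of $B$ on which each of these switches falls. Reflection preserves block weights, so the sides are independent fair bits $\xi_1,\dots,\xi_k$. The permutation $g_j(B')$ does not depend on them, while
\[
g_j(B)=\pi_1^{\xi_1}\cdots\pi_k^{\xi_k}\,g .
\]
Here $g$ is the value when all bits are zero, and $\pi_l$ is the commutator at the $l$th switch, conjugated by the part of $g$ before it. Each epoch starts with a fresh shuffle. So by Lemma~\ref{pair}(a) the $\pi_l$ are independent and uniform among pairs of 3-cycles.

Pairs of 3-cycles generate $K$. Thus for $f$ of mean zero on $\Omega$, averaging $f$ with its translate by $\pi_l$ multiplies $\|f\|_2^2$ by at most $1-c$ in expectation. Given $V(j)$ and the shuffles, the largest point probability of $V(j)\pi_1^{\xi_1}\cdots\pi_k^{\xi_k}$ therefore has expectation at most $|\Omega|^{-1}+e^{-c\Lambda}$. This proves \eqref{far}.

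\medskip\noindent\emph{Summing over candidates.}
Suppose each $j\in J$ fails to separate with probability at most $q\ge|\Omega|^{-1}$. Average over $V$, and then over the bands from last to first, using independence of the shuffle elements and Lemma~\ref{mask}. Each band contributes the product of its bounds, times at most $1+w|\Omega|^{-w}$. So no $j$ separates with probability at most $2q^{|J|}$.

For far candidates this is at most $2\exp(-2\kappa(1-\eta)i+O(i\Lambda^{-2/3}))$. By \eqref{prior}, they contribute at most 1 to the mean of $\mu(\cL)/\mu(B)$.

For the other candidates, \eqref{near} gives the bound $2e^{-ci}+2e^{-\gamma d}$, where $\gamma=cpi$. We have $\gamma\ge\Lambda^{-2}$, and $\gamma\ge c\Lambda^{1/10}$ if $i\ge\eta m$. Such a candidate has all but $5\ell/\Lambda$ of its $|B|$ moves in segments used by $B$. Hence there are $e^{O(\ell\ln\Lambda)}$ of them, each with $\mu(B')/\mu(B)\le(2b_+/b_-)^{|B|}$. As $\ell\ln\Lambda=o(i)$, the terms $2e^{-ci}$ contribute $o(1)$. By Jensen's inequality, it remains to bound the logarithm of
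\[
W=\sum_{B'}\frac{\mu(B')}{\mu(B)}e^{-\gamma d(B')},
\]
where we now allow all schedules $B'$.

\medskip\noindent\emph{One segment at a time.}
Give a move in block $s$ the weight $\omega_s=p_{i,s}/(18(1-p_{i,s}))$. Then $\mu(B')/\mu(B)$ is the product of the weights of $B'$ divided by that of $B$. So $W$ is at most a product over segments of local sums, each maximized over the net product with which $B'$ enters the segment. Put $p_+=\max_sp_{i,s}$. The ways to make two or more moves in a segment have total weight $O(p_+^2R^2)$.

Suppose $B$ has no move in the segment. A single move of $B'$ makes all blocks on one side of it disagreements. The local sum is therefore at most $1+O(p_+(1+1/\gamma)+p_+^2R^2)$. There are $O(\ell/(p_+R))$ segments, so these contribute $o(\ell)$ to $\ln W$.

Suppose the segment is clean, with its move at $s$. If $B'$ makes no move, there are at least $r$ disagreements. Let it make one move, at $s'$. To have fewer than $r-1$ disagreements, it must match the net product of $B$ on entry and on exit. This fixes its type and makes every block strictly between $s$ and $s'$ a disagreement. Since $\gamma r\ge\Lambda^5$, the local sum is at most
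\[
\sum_{s'}\frac{\omega_{s'}}{\omega_s}e^{-\gamma\max(0,|s-s'|-1)}+o(1).
\]
This is always at most $\Lambda^{O(1)}$. If $s$ is long and $i\ge\eta m$, it is $1+o(1)$, because the two neighboring blocks are short and $\gamma\to\infty$.

Any other segment contributes $O(\Lambda)$ to $\ln W$ for each move of $B$ in it. By typicality this is $o(\ell)$ in total.

Thus $\ln W=O(\ell\ln\Lambda)$. For $i\ge\eta m$, it is $o(\ell)$ plus $O(\ln\Lambda)$ for each move of $B$ in a short block. The expected number of those moves is at most $\ell\Lambda^{-1/12}$, which completes the proof.
\end{proof}

\section{Recovering the Arrangements}

\begin{lemma}\label{order}
For large $n$,
\begin{align}
\sum_iH(O_i\mid B_i,V_i,\cP_i)&\ge\sum_sb_s\ln\frac{b_s}{3e\theta}-o(L),\label{gain}\\
\sum_iH(O_i\mid Y_i,B_i,V_i,\cP_i)&\le0.001\,L.\label{loss}
\end{align}
\end{lemma}

\begin{proof}
Fix a block of weight $b$. In an \emph{ideal} block, the depths arrive independently and draw their relations one at a time, with no spoiling. For one band, the real and ideal transition laws differ by $O(w^2b^2/m^2)$ in total variation. This is because each row has the right marginal law, and two arrivals have that probability in either process. So the two blocks can be coupled to agree except with probability $O(wb^2/m)$. The quantities estimated below are at most $\Lambda^{O(1)}$ per block, so we may compute them in the ideal block.

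There the arrangement of the first $\nu$ arrivals is that of their labels in an independent auxiliary order. The run axes form a mixing three-state chain, and the run lengths have exponential moments. By Chernoff bounds, the following hold except with probability $O(e^{-b^c})$:
\begin{itemize}
\item $M_x,M_y,M_z$ are all $b/3+O(b^{2/3})$;
\item there are at least $\nu$ arrivals;
\item for $b^{1/3}\le k\le\nu$, each axis has $k/3+O(k^{2/3})$ of the first $k$ arrivals.
\end{itemize}
The first $\nu$ labels then lie in the pattern, and make up a fraction $1-O(b^{-1/4})$ of its labels on each axis. The exceptional event contributes $o(1)$ to our estimates.

\medskip\noindent\emph{Proof of \eqref{gain}.}
By the chain rule, the block contributes the entropy of the arrangement of its first $\nu$ arrivals, given the arrivals.

The arrangement of all the labels in the pattern determines the runs. A pattern with $M$ places and run lengths $k_1,k_2,\dots$ has probability $\frac23\theta^M/\prod k_l!$. So each possible arrangement has probability
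\[
\tfrac23\,\theta^M/(M_x!\,M_y!\,M_z!).
\]
By Stirling's formula its entropy is $b\ln(b/(3e\theta))+o(b)$. Conditioning on $M_x,M_y,M_z$ removes only $O(\ln b)$ of this.

Shearer's inequality \cite{cgfs} says that if a random set $S$ of coordinates contains each one with probability at least $\alpha$, then the entropy of $(X_e)_{e\in S}$, averaged over $S$, is at least $\alpha H(X)$. Labels on one axis are exchangeable, so we may replace the labels used by uniformly random subsets of the same sizes. These cover each relation with probability $1-O(b^{-1/4})$. The loss is $O(b^{3/4}\ln b)=o(b)$, which proves \eqref{gain}.

\medskip\noindent\emph{Proof of \eqref{loss}.}
First reveal all relations between depths $j\le k_i$ and $i$ that share more than one block. The schedules $B_i$ and $B_j$ are independent, so the expected number of these relations, over all rows, is $O(m^2b_+^2/\Lambda^2)=o(L)$.

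If $i$ and $j$ share just one block, on different axes, the two possible orders give two known values for $Y_i(j)$. They differ by a pair of 3-cycles. On the labeled cube they are distinct, so all of $O_i$ can be read. On the colored cube they coincide only if both 3-cycles are monochromatic. Since $V_i$ is uniform, this happens independently for different $j$, with probability
\[
\tau=\Bigl(\frac3{23}\cdot\frac2{22}\Bigr)^2<0.000141 .
\]

Suppose the relation of the new move to an earlier arrival cannot be read. It can still be deduced if some earlier arrival on the third axis lies between the two, and its relation to the new move can be read. If $Z$ earlier arrivals on the third axis lie between them, the relation stays unknown with probability at most $\tau^{1+Z}$. The observed data determine which relations stay unknown, so the remaining entropy is at most $\ln2$ times their expected number.

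The first $b^{1/3}$ arrivals have only $o(b)$ relations. Consider the $k$th arrival, where $b^{1/3}<k\le\nu$. Say its axis is $x$, and put $\delta=k/b$. Given the pattern and the arrivals, it occupies a uniform $x$-place. The earlier arrivals occupy independent uniform subsets of the $y$-places and the $z$-places, each of density $(1+o(1))\delta$.

Take a $y$-place separated from the new move by $l$ $z$-places. It is occupied with probability $(1+o(1))\delta$. Sampling without replacement gives no larger expectations of convex functions of a sum than sampling with replacement \cite[Theorem 4]{hoeffding}. Hence $\E\tau^Z\le(1-0.99\delta)^l$.

On a given side of an $x$-place, the $y$-places with a given $l$ lie in one stretch free of $z$-runs. After a $y$-run, another comes before the next $z$-run with probability at most $1/4$, in either direction. So the stretch has at most $\frac43\cdot3\theta<2$ such places on average. Sum over the $x$-places, of which there are $b/3+O(1)$ on average, and divide by $M_x=(1+o(1))b/3$. With two sides and two other axes, the expected number of unknown relations is at most
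\[
4\cdot2\,(1+o(1))\,\tau\delta\sum_{l\ge0}(1-0.99\delta)^l<9\tau .
\]
Since $9\tau\ln2<0.0009$, summing over arrivals and blocks gives \eqref{loss}.
\end{proof}

\section{Results}

We can now add up the entropy of phase one. Since $p_{i,s}=(b_s/m)(2i/m)$ and $\int_0^12y\ln(2y)\,dy=\ln2-\frac12$, the schedules have total entropy
\[
\sum_iH(B_i)=\sum_sb_s\Bigl(\ln\frac{18em}{b_s}-\ln2+\frac12\Bigr)+o(L).
\]
Adding \eqref{gain} cancels the terms $\ln b_s$. As $m=n/2+O(1)$, we get
\[
\sum_iH(B_i,O_i\mid V_i,\cP_i)\ge L\bigl(\Lambda+c_0-o(1)\bigr),\qquad
c_0=\ln\frac{3}{2\theta}+\frac12=1.80818\ldots
\]
The row $Y_i$ is a function of $B_i,O_i,V_i,\cP_i$. Subtracting the losses in Lemma~\ref{schedule} and \eqref{loss} therefore gives, for large $n$,
\[
\sum_iH(Y_i\mid V_i,\cP_i)\ge L(\Lambda+c_1),\qquad c_1=1.8071.
\]

Insert this in \eqref{length}. We have $\kappa m^2-L(\Lambda+c_1)=O(\eta m^2)$ and $1/\Lambda'=1/(\Lambda+c_1)+O(\ln\Lambda/\Lambda^2)$. Since $\eta\ln\Lambda\to0$, the expected length of the solution is at most
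\[
L+\frac{\kappa m^2-L(\Lambda+c_1)}{\Lambda+c_1}+o(m^2/\Lambda^2)
=\frac{\kappa m^2}{\Lambda+c_1}+o(m^2/\Lambda^2).
\]
No estimate depended on the position $x$. Every position thus has a solution of at most this length, plus the $O(n)$ moves of Lemma~\ref{reduce}. For large $n$ this is below $\kappa n^2/(4(\ln n+1.807))$, and the theorem is proved.

We have not found the exact second coefficient. Apart from rounding and the $0.001$ in \eqref{loss}, the gap between the two bounds is $\ln2-\frac12$. This is the entropy lost by turning depth $i$ with frequency proportional to $i$, which we do in order to solve the rows one band after another. The proof also gives neither an efficient algorithm nor an explicit threshold for $n$.

\section{Acknowledgements}

The reduction to center clusters and their parallel treatment come from \cite{ddelw}. Lemma~\ref{batch} is a variant of the conjugated moves of \cite{mrpd}, and sharing a table among many rows goes back to Lupanov \cite{lupanov}. Hough \cite{hough} measures the entropy of a row through the timing of its turns, using a collision estimate with a loss of order $\ln\ln n$ per move. That is the closest earlier argument to Lemma~\ref{schedule}. The dictionaries follow Alon and Roichman \cite{ar}, and the masks adapt the recycling of random bits of Impagliazzo and Zuckerman \cite{iz}. Drawing a row's moves conditionally on its target is the likelihood encoder of information theory \cite{scp}.

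\end{document}
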